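# What One Growing Network Reveals About Its Causes

Claude

*Autonomous unpublished manuscript*

## Abstract

Most networks grow only once. We ask what one history determines about its causal mechanism, for all 96 deletion-invariant causal meta-DAGs. We assume that the arrival order is known, that nothing is hidden, and that edge rates are an unknown smooth function of relative age and parent counts.

The normalized counts of parents sharing no node with their child can converge to constants, so overlap fails. We prove that their fluctuations still determine the value and slope of the mechanism wherever the network keeps returning. More is true when an explicit feedback exponent $\lambda$ is small. For $\lambda<3/4$, two mechanisms that scan past nodes in the same direction have equivalent laws if these values and slopes agree, and singular laws otherwise. For $\lambda<1/2$, the information separating them grows like $n$, grows like $\log n$, or stays bounded. In that regime a faithful meta-DAG can be recovered almost surely, provided the scanning direction is known or detectable. Effects of interventions are then determined to first order, and in general no further.

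## 1 Causality from One Network

Does a paper attract citations because it has been cited, or because of how the literature around it cites itself? The two explanations predict different responses to an intervention. We have only one citation network with which to choose between them.

Bravo-Hermsdorff, Gunderson and Sadeghi (2025) provided a language for such questions. They found seven types of causal arrow between dyads, which combine into 96 meta-DAGs. They also proposed fitting these models to a network in order to answer causal queries. Whether one network contains the necessary information was left open.

There is reason for doubt. Three of the seven arrows join dyads with no common node. For these arrows a dyad has so many parents that their normalized count obeys a law of large numbers. In the limit, a causal response to this count looks exactly like a non-causal effect of age.

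We show that the remaining noise resolves the ambiguity, but only just. Under weak feedback, each doubling of the network supplies a constant amount of information about a non-local arrow. This determines the slope of the mechanism but not its curvature.

**Earlier work.** Gao et al. (2017) and Pham et al. (2021) estimate an attachment function from one network, with the causal structure given. Touwen et al. (2024) classify growth models using simulations, and Vazquez (2026) calls for a general inverse theory of network growth. Lembo et al. (2025) study causal discovery in a different class of dynamic networks.

Our obstruction resembles the reflection problem of Manski (1993). The closest precedent for its resolution is Lai and Robbins (1981), who estimate the slope of a regression function from the $\log n$ information in a scalar stochastic approximation. We borrow that idea. Here there are three non-local counts at every relative age, coupled to each other and to unbounded degrees. The main work is to show that feedback cannot cancel their fluctuations in any direction. We also use the likelihood-ratio argument of Kakutani (1948) and Kabanov, Liptser and Shiryaev (1977), and couplings in the style of Dobrushin (1970) and Sznitman (1991).

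**Outline.** Section 2 sets up the models. Section 3 states what one network determines, and how quickly. Section 4 treats preferential attachment and interventions. Section 5 discusses what remains open. The proofs are in the appendices.

## 2 Our Framework

### 2.1 The Growing Network

Nodes $1,2,\dots$ arrive in order. Each ***dyad*** $e=(i,j)$, with $i<j$, carries an edge indicator $X_e$ and a relative age $x_e=i/j$. The dyads with second node $j$ form ***row*** $j$. A dyad $(i',j')$ can be a parent of $e$ in seven ways.

| Arrow | Position of the parent | Number of such parents present |
|---|---|---|
| Hub | $i'=i<j'<j$ | $H_e$ |
| Path | $i'<j'=i$ | $P_e$ |
| Old | $i'<i,\ j'=j$ | $R_e$ (ascending scan) |
| New | $i<i'<j'=j$ | $R_e$ (descending scan) |
| Far | $i'<j'<i$ | $jY_e^{\rm far}$ |
| Mid | $i'<i<j'<j$ | $jY_e^{\rm mid}$ |
| Near | $i<i'<j'<j$ | $jY_e^{\rm near}$ |

The first four arrows are ***local*** and the last three are ***non-local***. The 96 meta-DAGs are the sets of arrows that omit at least one of Old and New.

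Rows are generated in order. Each row is ***scanned*** by ascending $i$, which permits Old, or by descending $i$, which permits New. Write $L_e=(H_e,P_e,R_e)\in\mathbb N_0^3$, $Y_e\in\mathbb R_+^3$ and $Z_e=(x_e,L_e,Y_e)$.

### 2.2 The Causal Mechanism

A ***mechanism*** consists of a scanning direction and one function $f(x,\ell,y)$, shared by all dyads. Given everything generated before it, $X_e=1$ with probability
$$p_e=1-\exp\big(-f(Z_e)/j\big).$$
This is a nonparametric version of the composable equation in Section 5.1 of Bravo-Hermsdorff et al., with their $\beta=0$. Writing $|\cdot|$ for the $\ell^1$ norm, we always assume that for some $\Lambda\ge2$:

- $f\ge1/\Lambda$ and $f(x,0,0)\le\Lambda$.
- $f$ is $\Lambda$-Lipschitz in $(\ell,y)$ and $\Lambda(1+|\ell|+|y|)$-Lipschitz in $x$.
- $\nabla_yf$ exists and is $\Lambda$-Lipschitz in $(x,y)$.

The meta-DAG $\mathcal D(f)$ consists of the arrows on whose counts $f$ depends. If $f$ ignores $R_e$, both directions give the same model. We write $\mathbb P_f$ for the law of the infinite network and $\mathbb P_f^n$ for its restriction to the first $n$ nodes.

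### 2.3 Feedback and the Limiting Profile

Let $\theta_{\rm hub},\theta_{\rm path},\theta_{\rm row},\theta_{\rm far},\theta_{\rm mid},\theta_{\rm near}$ be the Lipschitz constants of $f$ in the six coordinates of $(\ell,y)$. Put
$$\rho_s=\frac{\theta_{\rm hub}+\theta_{\rm path}}{s}+\theta_{\rm row}+\frac{\theta_{\rm far}}{s(1+s)}+\frac{\max(\theta_{\rm mid},\theta_{\rm near})}{1+s}.$$
The ***feedback exponent*** is $\lambda(f)=\inf\{s>0:\rho_s<1\}$. It bounds the polynomial rate at which the consequences of one edge can multiply.

**Proposition 1** (***Non-local counts settle on a curve***). Suppose $\lambda(f)<\kappa$, where $1/2\le\kappa<1$. There is a deterministic continuous ***profile*** $\zeta_f:[0,1]\to\mathbb R_+^3$, locally Lipschitz on $(0,1]$, such that
$$\|Y_e-\zeta_f(x_e)\|_{L^4}\le Cj^{\kappa-1}\qquad\text{for all }e=(i,j).$$

Define the ***value*** and ***slope*** of $f$ along its profile by
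$$a_f(x,\ell)=f(x,\ell,\zeta_f(x)),\qquad b_f(x,\ell)=\nabla_yf(x,\ell,\zeta_f(x)).$$

## 3 What the Network Reveals

Whenever we compare mechanisms $f$ and $g$, they have the same scanning direction unless we say otherwise. They ***agree to first order*** at $(x,y)$ if $f=g$ and $\nabla_yf=\nabla_yg$ at $(x,\ell,y)$ for every $\ell$.

### 3.1 Values and Slopes

The first theorem needs neither a bound on $\lambda$ nor convergence. Say that the network ***visits*** $(x,y)\in(0,1)\times\mathbb R_+^3$ if
$$\sum_{e}j^{-2}\,\mathbf 1\{(x_e,Y_e)\in V\}=\infty$$
for every neighborhood $V$ of that point. If the average degree stays bounded, compactness gives a visited point above every $x\in(0,1)$.

**Theorem 1** (***Identification from one network***). Let $f,g$ be any mechanisms. Almost surely under $\mathbb P_f$, if they fail to agree to first order at some visited point, then $d\mathbb P_g^n/d\mathbb P_f^n\to0$.

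Consequently, take any countable list of mechanisms containing $f$, with summable positive weights. Almost surely, the maximizer of weight times likelihood eventually agrees with $f$ to first order at every visited point.

### 3.2 And Nothing Else

**Theorem 2** (***The exact limit of identification***). Suppose $\lambda(f),\lambda(g)<3/4$. If $f$ and $g$ agree to first order at $(x,\zeta_f(x))$ for all $x\in(0,1)$, then $\mathbb P_f$ and $\mathbb P_g$ have the same null sets. Otherwise they are mutually singular. The latter conclusion needs only $\lambda(f)<1$.

In particular, even the entire infinite network does not determine the curvature of such a mechanism in a non-local count.

### 3.3 Three Information Regimes

**Theorem 3** (***Growth of causal information***). Suppose $\lambda(f)<1/2$, and let $g$ be any mechanism. Compare them at the points $(x,\ell,\zeta_f(x))$. As $n\to\infty$, the divergence $\mathrm{KL}(\mathbb P_f^n\|\mathbb P_g^n)$ is:

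| Regime | Order | Condition |
|---|---|---|
| linear | $\Theta(n)$ | some value differs |
| logarithmic | $\Theta(\log n)$ | all values agree and some slope differs |
| bounded | $O(1)$ | all values and slopes agree |

The numbers $n$ and $\log n$ also act as sample sizes for estimation. Let $\mathcal M_\Lambda$ be the class of mechanisms with a given direction, regularity constant $\Lambda$, and $\rho_{1/2}\le1-1/\Lambda$.

**Theorem 4** (***Optimal rates***). Fix $x\in(0,1)$ and $\ell$. Over $\mathcal M_\Lambda$, the minimax rate is $n^{-1/3}$ for $a_f(x,\ell)$, and $(\log n)^{-1/3}$ for each coordinate of $b_f(x,\ell)$. That is, some estimator has error of this order in probability, uniformly over the class, and none has error of uniformly smaller order.

### 3.4 Recovering the Meta-DAG

Let $\lambda(f)<1$. Call $f$ ***faithful*** if $a_f$ depends on every local count in $\mathcal D(f)$, and the slope of every non-local arrow in $\mathcal D(f)$ is somewhere nonzero.

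Mark each edge $(i,j)$ by $(i/j,H_{ij},P_{ij})$. Call $f$ ***reversible*** if, in the limit, the marks in a row are independent draws from one fixed distribution, given their number. Appendix D.3 makes this precise. It is a marked version of the order statistic property (Feigin, 1979).

**Theorem 5** (***Causal discovery from one network***). There is a single rule $\widehat{\mathcal D}_n$, using only the first $n$ nodes, with the following property. Let $f$ be faithful, and suppose that either it has neither Old nor New, or it is not reversible. Almost surely, for all large $n$:

1. If $\lambda(f)<1$, then $\widehat{\mathcal D}_n$ has exactly the local arrows of $\mathcal D(f)$.
2. If $\lambda(f)<1/2$, then $\widehat{\mathcal D}_n=\mathcal D(f)$.

If the scanning direction is supplied, the condition on reversibility can be dropped.

Each of the 96 meta-DAGs has mechanisms covered by part 2. Neither faithfulness nor the condition on reversibility can simply be removed. By Theorem 2, a small perturbation that vanishes quadratically on the profile adds an arrow without changing the null sets. Appendix D.4 gives an Old mechanism and a New mechanism with equivalent laws.

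## 4 Some Applications

### 4.1 Preferential Attachment

The composable form of Distributed Affine Preferential Attachment (DAPA) is $f=\alpha+\theta_{\rm in}H+\theta_{\rm out}P$. It has $\lambda=\theta_{\rm in}+\theta_{\rm out}$. Throughout its constant-degree phase $\lambda<1$, Theorem 2 shows that no mechanism with a nonzero non-local slope on the profile can imitate it forever.

The imitation can nevertheless last a long time. Suppose $\lambda<1/2$, take a Lipschitz bump $\psi$ compactly supported in $(0,1)$, and for small $\eta$ put
$$g=f+\eta\,\psi(x)\sin\big(y^{\rm far}-\zeta_f^{\rm far}(x)\big).$$
Proposition 1 and inequality (7) below give $\mathrm{KL}\le C\eta^2\log n$. Detecting this Far arrow therefore takes at least $\exp(c/\eta^2)$ nodes. The same holds for Mid and Near.

### 4.2 Interventions

Having seen $n$ publications, suppose we set $B\le n$ dyads in rows $(n,2n]$ to prescribed values. Let the outcome $\varphi$ be a function of the first $4n$ nodes that changes by at most one when a dyad changes. The effect of the intervention is
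$$\mathcal E_f=\mathbb E_f[\varphi\mid\text{first }n\text{ nodes},\,\mathrm{do}]-\mathbb E_f[\varphi\mid\text{first }n\text{ nodes}].$$
Its natural scale is $B$.

**Theorem 6** (***Effects are determined to first order***).

1. If $\lambda(f)<1/2$ and $g$ agrees with $f$ to first order on its profile, then $\mathbb E_f|\mathcal E_g-\mathcal E_f|\le C(B^2/n+1)$.

Now let the intervention insert $B$ edges, and let $\varphi$ count all edges.

2. There are $f,g$ as in part 1, with equivalent laws, such that $\mathbb E_f(\mathcal E_g-\mathcal E_f)\ge cB^2/n-C$.
3. Suppose $B/\sqrt{\log n}\to\infty$. For large $n$, every estimator of the effect based on the first $n$ nodes errs by at least $cB/\sqrt{\log n}$, with probability at least $1/3$, under some mechanism in $\mathcal M_2$.

## 5 Discussion

Under weak feedback, the distinction between local and non-local arrows separates polynomial from exponential sample sizes. When age effects are unknown, a good fit by a local model is therefore weak evidence against non-local causes.

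Our results leave several cases open. For $1/2\le\lambda<1$ the slopes are identified, but we have not found their optimal rates or a nonparametric estimator for them. We do not claim that the thresholds $1/2$ and $3/4$ are sharp. A densifying network may visit no point, in which case Theorem 1 is silent. Finally, hidden nodes and summary statistics other than counts lie outside our assumptions.

## Appendix A: Propagation and Fluctuations

Let $\mathcal F_n$ be the history of the first $n$ nodes, $N_n$ their number of edges, and $D_j$ the number of edges in row $j$. Put $S_e=(H_e,P_e)$. Constants depend only on $\Lambda$ and the fixed parameters of each statement. In particular, they are uniform over $\mathcal M_\Lambda$.

Since $f(Z_e)\le3\Lambda j$, and $\sum_i|S_{ij}|=2N_{j-1}$,
$$\frac{cf(Z_e)}j\le p_e\le \frac{f(Z_e)}j,\qquad 1-p_e\ge c,\qquad \sum_{i<j}\frac{f(Z_{ij})}j\le\Lambda\Big(1+D_j+\frac{3N_{j-1}}j\Big).\tag{1}$$

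### A.1 The consequences of one edge

For a parent $d$ of $e=(i,j)$, let $\theta$ be the Lipschitz constant of its type. Put $K(d,e)=\theta/j$ if $d$ is local and $K(d,e)=\theta/j^2$ if it is non-local. Put $K=0$ elsewhere, and let $G=\sum_{r\ge0}K^r$. Each entry is a finite sum. Let $M_d(n)$ be the sum of $G(d,e)$ over rows up to $n$.

**Lemma 1.** Let $d$ lie in row $k$.

1. For $e\ne d$ in row $k$, $G(d,e)\le C/k$. For $j>k$, the mass of $G(d,\cdot)$ on row $j$ is at most $CM_d(j-1)/j$. Hence $M_d(n)\le C(n/k)^C$.
2. If $\rho_s<1$, then $M_d(n)\le(n/k)^s/(1-\rho_s)$.

*Proof.* Within row $j$, $K$ is strictly triangular with entries at most $\Lambda/j$. Paths inside the row therefore contribute at most $\Lambda e^\Lambda/j$ to each off-diagonal entry of $G$. Each dyad in an earlier row sends total $K$-mass at most $3\Lambda/j$ into row $j$. This proves part 1.

Comparing sums with integrals gives
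$$\sum_{j>k}j^{-1-s}\le\frac{k^{-s}}s,\qquad \sum_{j>k}\frac{j-k-1}{j^{2+s}}\le\frac{k^{-s}}{s(1+s)},\qquad k\sum_{j>k}j^{-2-s}\le\frac{k^{-s}}{1+s}.$$
These account for Hub or Path children, for Far children, and for Mid and Near children together. Adding the children in row $k$ gives $\sum_eK(d,e)j^{-s}\le\rho_sk^{-s}$. Summing the geometric series proves part 2. ∎

Generate two networks from the same uniform random variables. Their disagreement probabilities satisfy $\pi\le\sigma+\pi K$, where $\sigma$ accounts for any difference in their rules. Thus $\pi\le\sigma G$. In particular, given the history before $d$, flipping $X_d$ changes $X_e$ with probability at most $G(d,e)$. This remains true if other dyads are ***frozen*** at prescribed values.

Suppose $\varphi$ depends on finitely many dyads and changes by at most $c_e$ when $X_e$ changes. Revealing the unfrozen dyads in order gives the martingale decomposition
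$$\varphi-\mathbb E\varphi=\sum_d\gamma_d(X_d-p_d),\qquad|\gamma_d|\le I_d(\varphi):=\sum_eG(d,e)c_e.\tag{2}$$
Here $\gamma_d$ is the conditional effect of $X_d$ on $\varphi$.

### A.2 Fluctuations are not too large

We work in two settings.

- **(S)** There is no conditioning, and $\lambda(f)<s<\kappa<1$ with $\kappa\ge1/2$. Then $\sum_{k\le n}(n/k)^{2s}\le Cn^{2\kappa}$.
- **(W)** The mechanism is arbitrary. We condition on $\mathcal F_T$ with $N_T\le AT$, and consider $T<n\le AT$. Later dyads may be frozen, at most $A$ of them at the value one. Here $M_d(n)\le C$ for $d$ after row $T$, and we put $\kappa=1/2$.

**Lemma 2.** In either setting, $\mathbb EN_n\le Cn$. If $\varphi$ depends on the first $n$ nodes and has all $c_e\le1$, then $\|\varphi-\mathbb E\varphi\|_4\le Cn^\kappa$. In (S), moreover,
$$\mathbb E|S_{ij}|\le C(j/i)^s,\qquad\sum_{i<j}\mathbb E(1+|L_{ij}|+|Y_{ij}|)^2\le Cj^{2\kappa}.\tag{3}$$

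*Proof.* Gronwall's inequality along a row gives $\mathbb E[D_j\mid\mathcal F_{j-1}]\le C(1+N_{j-1}/j)$. Iterating bounds $\mathbb EN_n$ in (W). In (S), the inequality $\mathbb EX_e\le\Lambda/j+\sum_d\mathbb EX_d\,K(d,e)$ gives $\mathbb EN_n\le C\sum_k(n/k)^s\le Cn$. In both settings, therefore, $\mathbb ED_j\le C$.

By (2), $\operatorname{Var}\varphi\le\sum_dI_d^2\,\mathbb Ep_d$. With Lemma 1 this gives $\operatorname{Var}N_j\le Cj^{2\kappa}$ and $\operatorname{Var}D_j\le C$. By (1), the sum of $X_d+p_d$ over any row is then bounded in $L^2$. Since $(X_d-p_d)^2\le X_d+p_d$, Burkholder's inequality yields
$$\|\varphi-\mathbb E\varphi\|_4^2\le C\Big\|\sum_dI_d^2(X_d+p_d)\Big\|_2\le C\sum_k\max_{d\in\text{row }k}I_d^2\le Cn^{2\kappa}.$$

In (S), the means of $P_e$, $R_e$ and $Y_e$ are bounded, and $\theta_{\rm hub}<s$. Thus $\mathbb EH_{i,j+1}\le(1+s/j)\mathbb EH_{ij}+C/j$, which gives the first bound in (3). Also $\sum_iI_d(|S_{ij}|)\le2M_d(j)$, so $\sum_i\operatorname{Var}|S_{ij}|\le Cj^{2\kappa}$. The second bound follows, using $R_{ij}\le D_j$ and $|Y_{ij}|\le N_j/j$. ∎

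### A.3 Fluctuations are not too small

**Lemma 3.** Let $f$ be any mechanism. Suppose $N_T\le AT$, $|\ell|\le A$, $2T\le i\le j-T$ and $j\le AT$. For all large $T$, all $u\in\mathbb R^3$ with $\|u\|_\infty=1$, and all $z\in\mathbb R$,
$$\mathbb P\big(L_e=\ell,\ |u\cdot Y_e-z|\ge cT^{-1/2}\,\big|\,\mathcal F_T\big)\ge c.$$
Both $c>0$ and the threshold for $T$ depend only on $A$ and $\Lambda$.

*Proof.* **Freezing the local parents.** Let $\Sigma$ be the set of local parents of $e$. They all lie after row $T$. At least $cT^{|\ell|}$ assignments $\sigma$ on $\Sigma$ have counts $\ell$. Let $\mathbb P^\sigma$ be the law given $\mathcal F_T$ with $\Sigma$ frozen at $\sigma$. For any event $E$ determined before $e$,
$$\mathbb P(X_\Sigma=\sigma,\,E\mid\mathcal F_T)=\mathbb E^\sigma\Big[\mathbf 1_E\prod_{d\in\Sigma}p_d^{\sigma_d}(1-p_d)^{1-\sigma_d}\Big].$$
The product is at least $(c/T)^{|\ell|}\exp(-C-CN_j/T)$. For rows $i$ and $j$ this follows from (1). For the dyads $(i,k)$ it follows from $|L_{ik}|\le|\ell|+D_k$.

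Since $\mathbb E^\sigma N_j\le CT$, Markov's inequality reduces the lemma to showing
$$\mathbb P^\sigma\big(|u\cdot Y_e-z|\ge cT^{-1/2}\big)\ge c\quad\text{for every }\sigma.\tag{4}$$

**Finding noise that feedback cannot cancel.** Put $\varphi=j\,u\cdot Y_e$. Rank the non-local types $0,1,2$ by when their last parent of $e$ is generated. The order is Far, Mid, Near for an ascending scan, and Far, Near, Mid for a descending scan.

Let $C_1\ge1$ bound $M_d(AT)$ for all $d$ after row $T$. Choose the type $\alpha$ that maximizes $(2C_1)^{\operatorname{rank}\alpha}|u_\alpha|$. Then $|u_\alpha|\ge(2C_1)^{-2}$, and each type of higher rank has coefficient at most $|u_\alpha|/(2C_1)$ in absolute value.

Fix $\varepsilon<1/4$. Take the last $\lfloor\varepsilon T\rfloor$ rows containing parents of type $\alpha$, and in each take the last $\lfloor\varepsilon T\rfloor$ such parents. Let $d$ be one of these dyads.

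Every subsequent non-local parent of rank at most that of $\alpha$ lies among the next $\varepsilon T$ dyads in the row of $d$, or in the next $\varepsilon T$ rows. By Lemma 1, these parents have total $G(d,\cdot)$-mass at most $C\varepsilon$. Parents of higher rank have mass at most $C_1$. The dyad $d$ itself contributes $u_\alpha$ to its effect on $\varphi$. Hence
$$|\gamma_d|\ge|u_\alpha|-C\varepsilon-|u_\alpha|/2\ge c$$
once $\varepsilon$ is a small enough constant.

There are at least $cT^2$ such dyads. None is frozen, and each has $p_d(1-p_d)\ge c/T$. By (2), $\operatorname{Var}^\sigma\varphi\ge cT$. Lemma 2 bounds the fourth central moment by $CT^2$. Therefore
$$\mathbb E^\sigma(\varphi-jz)^4\le C\big(\mathbb E^\sigma(\varphi-jz)^2\big)^2$$
uniformly in $z$, and the Paley–Zygmund inequality gives (4). ∎

## Appendix B: Proof of Proposition 1

We work in (S). We describe the network's one-dyad marginals by processes in continuous time, and compare that description with its own dilations.

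### B.1 The two endpoints decouple

Suppose $\Psi$ satisfies
$$|\Psi(S,r)-\Psi(\tilde S,r)-\Psi(S,\tilde r)+\Psi(\tilde S,\tilde r)|\le|S-\tilde S||r-\tilde r|.$$
Let $R'_e$ be an independent copy of $R_e$. We claim that
$$|\mathbb E\Psi(S_e,R_e)-\mathbb E\Psi(S_e,R_e')|\le\epsilon_e:=\sum_d\mathbb Ep_d\;I_d(|S_e|)\,I_d(R_e).\tag{5}$$

To see this, let two networks share their history before $d$ and continue independently. Read $S_e$ from the first and $R_e$ from the second. Making them share $d$ as well changes the conditional mean of $\Psi$ by
$$p_d(1-p_d)(\Psi^{11}-\Psi^{10}-\Psi^{01}+\Psi^{00}),$$
where $\Psi^{vv'}$ is that mean given the values $v,v'$ of $X_d$ in the two networks. Couple the two possible continuations of each network, independently for the two networks. This bounds the bracket by $I_d(|S_e|)I_d(R_e)$. Telescoping over $d$ proves (5).

Only dyads $d$ in rows $k<j$ contribute. For these, Lemma 1 gives $I_d(R_{ij})\le C(j/k)^s/j$ and $\sum_iI_d(|S_{ij}|)\le C(j/k)^s$. Hence $\sum_i\epsilon_{ij}\le Cj^{2\kappa-1}$.

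Now put $f_e(S,r)=f(x_e,S,r,\mathbb EY_e)$. Apply (5) to $\xi(S)\big(f_e(S,r)-\mathbb Ef_e(S,R_e')\big)/(2\Lambda)$, for an arbitrary sign function $\xi$. This shows that $\mathbb E[f_e(S_e,R_e)\mid S_e]$ is within $2\Lambda\epsilon_e$, in $L^1$, of what it would be if $S_e$ and $R_e$ were independent. The same argument applies to $\mathbb E[f_e(S_e,R_e)\mid R_e]$.

### B.2 An approximately scale-invariant description

Identify the dyad $(i,j)$ with the cell $(i-1,i]\times(j-1,j]$ of $\{0<u<t\}$. Define three objects.

- For each $u$, a process $S_u(t)=(H_u(t),P_u)$ starts at $t=u$. Initially $H_u=0$, and $P_u$ has the law of $D_{\lceil u\rceil}$. If it enters the cell $(i,j)$ in state $S$, then $H_u$ increases by one there with probability $\mathbb E[p_{ij}\mid S_{ij}=S]$. Its hazard is constant until that jump and zero for the rest of the cell.
- For each $t$, a process $R_t(u)$ starts at zero and runs in the scanning direction. It jumps in the same way, with probabilities $\mathbb E[p_{ij}\mid R_{ij}=r]$.
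- The density $m(u,t)$ equals $\mathbb Ep_{ij}$ on the cell $(i,j)$.

On diagonal cells nothing jumps and $m=0$. By induction, the processes enter each cell with the laws of $S_{ij}$ and $R_{ij}$. In particular, $P_u$ has the law of the final value of $R_u$.

Let $t\,y(u,t)$ be the vector of integrals of $m(u',t')$ over the regions $\{t'<u\}$, $\{u'<u<t'<t\}$ and $\{u<u'<t'<t\}$. These differ from the parent sets of $(i,j)$ only in dyads containing $i$ or $j$. By (3), $|y(u,t)-\mathbb EY_{ij}|\le Cj^{\kappa-1}$ on the cell.

Put $F=t^{-1}f\big(u/t,S_u(t),R_t(u),y(u,t)\big)$, with the two processes independent. Define the defect
$$\delta(u,t)=\mathbb E\big|\text{hazard of }H_u-\mathbb E[F\mid S_u(t)]\big|+\mathbb E\big|\text{hazard of }R_t-\mathbb E[F\mid R_t(u)]\big|+|m-\mathbb EF|.$$
On the cell $e$ it has three sources.

- Replacing $Y_e$ by $\mathbb EY_e$, and then by $y(u,t)$, costs $Cj^{\kappa-2}$ by Lemma 2.
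- Dependence between the endpoints costs $C\epsilon_e/j$.
- Discretization costs $Cj^{-2}\mathbb E(1+|L_e|+|Y_e|)^2$. This covers the change from $(i,j)$ to $(u,t)$, the differences between $f/j$, a probability and its hazard, and the event that a jump has already occurred in the cell.

The diagonal cell contributes $O(1/j)$ to a row. Summing with (3),
$$\int_0^t\delta(u,t)\,du\le Ct^{\kappa-1}\qquad(t>0).\tag{6}$$

### B.3 Comparing two scales

For real $q\ge1$, put $S'_u(t)=S_{qu}(qt)$, $R'_t(u)=R_{qt}(qu)$ and $m'(u,t)=q\,m(qu,qt)$. Then $y'(u,t)=y(qu,qt)$. The new defect is $\delta'(u,t)=q\,\delta(qu,qt)$, which also satisfies (6).

Couple $R_t$ and $R_t'$ by thinning a common Poisson process. Give $(P_u,P'_u)$ the joint law of the final values of $(R_u,R_u')$, and couple $H_u,H_u'$ by thinning as well. At $(u,t)$, set
$$\pi=\delta+\delta'+\frac1t\Big(\theta_{\rm hub}\mathbb E|H-H'|+\theta_{\rm path}\mathbb E|P-P'|+\theta_{\rm row}\mathbb E|R-R'|+\sum_\alpha\theta_\alpha|y^\alpha-y'^\alpha|\Big).$$

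The function $\pi$ bounds $|m-m'|$ and the expected absolute difference of each pair of hazards. Thus each local discrepancy in the bracket is at most the integral of $\pi$ along the corresponding segment of parents. Each non-local discrepancy is at most $1/t$ times its integral over the corresponding region.

Multiply by $t^{-s}$ and integrate over $t\le t_0$. The integral is finite by (3) and (6). Fubini's theorem and the integrals used in Lemma 1 give
$$(1-\rho_s)\iint_{t\le t_0}\pi\,t^{-s}\le\iint_{t\le t_0}(\delta+\delta')\,t^{-s}\le Ct_0^{\kappa-s}.$$
Hence $\iint_{t\le t_0}\pi\le Ct_0^\kappa$, and so
$$|y(xt,t)-y(xqt,qt)|\le Ct^{\kappa-1}$$
uniformly in $x$ and $q$. Therefore $y(xt,t)$ converges at this rate to a limit $\zeta_f(x)$. Lemma 2 gives the $L^4$ bound. Finally, (3) gives $|\zeta_f(x)-\zeta_f(x')|\le C|\int_x^{x'}v^{-s}dv|$. ∎

The coupling also gives $\int_0^t\mathbb E|S_u(t)-S'_u(t)|\,du\le Ct^\kappa$. So the law of $S_{\lceil xj\rceil,j}$ converges to some $\mu_x$, in Wasserstein-1 distance integrated over $x$. Write $\mu=dx\,\mu_x(dS)$. By Lemma 3, $\mu_x$ charges every $S$, for almost every $x$.

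## Appendix C: Proofs of Theorems 1–3

Put $\Delta=f-g$, and let $p'_e$ be the probability that $g$ assigns after the observed history. By (1), the Bernoulli divergences satisfy
$$\big(\sqrt{p_e}-\sqrt{p_e'}\big)^2\le\mathrm{KL}(p_e\|p'_e)\le\frac{(p_e-p_e')^2}{p'_e(1-p'_e)}\le\frac{C\Delta(Z_e)^2}j.\tag{7}$$
When $Z_e$ lies in a fixed bounded set, the left side is at least $c\Delta(Z_e)^2/j$.

### C.1 Proof of Theorem 1

Let $\omega_e=\sqrt{p_ep'_e}+\sqrt{(1-p_e)(1-p'_e)}$. The square root of the likelihood ratio, divided by $\prod\omega_e$, is a nonnegative martingale and so has a finite limit. Since $\omega_e\le1-(\sqrt{p_e}-\sqrt{p'_e})^2/2$, it suffices to prove that $\sum_e(\sqrt{p_e}-\sqrt{p'_e})^2=\infty$.

By countability, we may fix $\ell$, $\eta>0$, and bounded relatively open boxes $V,V'$ with $\overline V\subset V'$, such that:

- the $x$-range of $V'$ is bounded away from $0$ and $1$;
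- $|\Delta|+\|\nabla_y\Delta\|_\infty\ge2\eta$ at $(x,\ell,y)$ for all $(x,y)\in V'$.

We work on the event $\sum_ej^{-2}\mathbf 1\{(x_e,Y_e)\in V\}=\infty$.

Let block $k$ consist of rows $(2^{k-1},2^k]$, and put $T=2^{k-q}$. Fix the integer $q$ so large that dyads in the block with $x_e$ in the range of $V'$ have $2T\le i\le j-T$. For these dyads $N_T\le jY_e^{\rm far}$. We can thus fix $A\ge\max(2^q,|\ell|)$ so that $(x_e,Y_e)\in V$ implies $N_T\le AT$.

Put $\bar y_e=\mathbb E[Y_e\mid\mathcal F_T]$. Call $e$ *good* if $N_T\le AT$ and $(x_e,\bar y_e)\in V'$. By Lemma 2, a dyad that is not good has conditional probability at most $C/T$ of satisfying $(x_e,Y_e)\in V$.

For a good dyad, $|Y_e-\bar y_e|\le T^{-1/3}$ with conditional probability $1-o(1)$. On that event, linearizing $\Delta(x_e,\ell,\cdot)$ at $\bar y_e$ incurs error $O(T^{-2/3})$. If the gradient has norm at least $\eta$, apply Lemma 3 to the linearization. Otherwise the constant term has size at least $\eta$, and we use Lemma 3 only to obtain $L_e=\ell$. Either way, with conditional probability at least $c$, we have $L_e=\ell$, $Y_e$ bounded and $|\Delta(Z_e)|\ge cT^{-1/2}$. Then
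$$\big(\sqrt{p_e}-\sqrt{p'_e}\big)^2\ge c/T^2.\tag{8}$$

Let $\nu_k$, $\nu_k'$ and $\nu_k''$ be the fractions of dyads in block $k$ that land in $V$, are good, and satisfy (8), respectively. We have shown that for large $k$,
$$\mathbb E[\nu_k\mid\mathcal F_T]\le\nu_k'+C/T,\qquad\mathbb E[\nu_k''\mid\mathcal F_T]\ge c\nu_k'.$$
A bounded nonnegative adapted series almost surely diverges exactly when its series of conditional means does. Apply this along each residue class of $k$ modulo $q$. It shows that $\sum\nu_k=\infty$ forces $\sum\nu_k''=\infty$. Each block has order $T^2$ dyads, so the required sum diverges.

For the last assertion, let the weights be $w_g$. By the maximal inequality for likelihood ratios, a candidate $g$ ever matches the weighted likelihood of $f$ with probability at most $w_g/w_f$. Almost surely only finitely many candidates do so. Each of them that fails first-order agreement at a visited point eventually loses to $f$. ∎

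### C.2 Proof of Theorem 2

From now on, write $U_e=Y_e-\zeta_f(x_e)$. If $\lambda(f)<1$, Proposition 1 gives $\sum_ej^{-2}\mathbb P(|U_e|>\varepsilon)<\infty$ for every $\varepsilon>0$. So the network almost surely visits the whole profile over $(0,1)$. Theorem 1 then gives the singular case.

Under first-order agreement, $|\Delta(Z_e)|\le C|U_e|^2$. Choose $\kappa<3/4$. By the chain rule and (7),
$$\sup_n\mathrm{KL}(\mathbb P_f^n\|\mathbb P_g^n)\le C\sum_jj^{4\kappa-4}<\infty.\tag{9}$$
The densities are therefore uniformly integrable, and $\mathbb P_f\ll\mathbb P_g$. Limits in probability under $\mathbb P_g$ are then also limits under $\mathbb P_f$, so $\zeta_g=\zeta_f$. Exchanging $f$ and $g$ completes the proof. ∎

### C.3 Proof of Theorem 3

Take $\kappa=1/2$. The bounded case is (9). The linear upper bound follows from (3) and (7). If all values agree, then $|\Delta(Z_e)|\le C|U_e|$, so row $j$ contributes $O(1/j)$.

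For the lower bounds, fix $\ell$ and a compact interval in $(0,1)$ on which the value or slope differs. Take $T$ to be a small constant multiple of $j$, and $A$ so large that $\mathbb P(N_T\le AT)\ge1/2$. Lemma 3 and Proposition 1 give
$$\mathbb P\big(L_e=\ell,\ |u\cdot U_e|\ge cj^{-1/2},\ |U_e|\le j^{-1/3}\big)\ge c$$
for large $j$, every $x_e$ in the interval, and every unit $u$.

If the value differs, then $\Delta(Z_e)^2\ge c$ on this event. If only the slope differs, take $u$ parallel to the difference of slopes to obtain $\Delta(Z_e)^2\ge c/j$. Row $j$ therefore contributes at least $c$ or $c/j$, respectively. ∎

## Appendix D: Proofs of Theorems 4 and 5

### D.1 Estimating values

For a bandwidth $h\to0$ with $hn\to\infty$, put
$$w_e=\mathbf 1\{n/2<j\le n,\ |x_e-x|\le h,\ L_e=\ell\},\qquad W=\sum_e\frac{w_e}j,\qquad\hat a(x,\ell)=\frac1W\sum_ew_eX_e.$$
Undefined estimates are set to zero.

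Work in (S). Lemma 3 gives $\mathbb EW\ge chn$. One dyad is a local parent of at most $3n$ others among the first $n$ nodes, so it changes $W$ by $O(1)$. Lemma 2 thus gives $\operatorname{Var}W\le Cn^{2\kappa}$.

The weights are predictable, so $\sum w_e(X_e-p_e)$ has second moment $O(hn)$. When $w_e=1$,
$$|jp_e-a_f(x,\ell)|\le C\big(h+|U_e|+(1+|U_e|^2)/j\big).$$
Chebyshev's inequality now gives, uniformly for $x$ in compact subsets of $(0,1)$,
$$\mathbb P(|\hat a-a_f|>z)\le\frac C{z^2}\Big(h^2+n^{2\kappa-2}+\frac1{hn}\Big)+\frac{Cn^{2\kappa-2}}{h^2}.\tag{10}$$
With $\kappa=1/2$ and $h=n^{-1/3}$, this is the first rate in Theorem 4. With $h=1/\log n$, it gives consistency for every $\kappa<1$.

### D.2 Estimating slopes

We use the whole network to calibrate a regression on its first $m=\lfloor n^{1/10}\rfloor$ nodes. This loses only a constant factor, because $\log m\asymp\log n$.

Let $f\in\mathcal M_\Lambda$ and $h=(\log n)^{-1/3}$. Write $\sum'$ for the sum over dyads with $j\le m$, $|x_e-x|\le h$ and $L_e=\ell$. Put $\hat U_e=Y_e-Y_{\lfloor x_en\rfloor,n}$, and compute $\hat a$ with bandwidth $n^{-1/3}$. Define
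$$\hat J=\sum\nolimits'\frac{\hat U_e\hat U_e^\top}j,\qquad\hat b=\hat J^{-1}\sum\nolimits'\hat U_e\Big(X_e-\frac{\hat a(x_e,\ell)}j\Big).$$

**Calibration.** Apply (10), Proposition 1 and a union bound over at most $m^2$ ages. With probability tending to one, all the errors $|\hat a-a_f|$ and $|\hat U_e-U_e|$ are at most $1/m$. Hence $\hat J=J+O_P(m^{-1/2})$, where $J=\sum'U_eU_e^\top/j$.

**The design is nondegenerate.** Use the blocks of Appendix C.1 with $k$ divisible by $q$, $T\ge\sqrt m$ and $2^k\le m$. There are order $\log m$ of them. For large fixed $A$, Lemma 2 shows that all satisfy $N_T\le AT$ with probability tending to one.

Fix a unit $u$. Each block has order $hT^2$ dyads with $|x_e-x|\le h$. By Lemma 3, the fraction of these with $L_e=\ell$ and $|u\cdot U_e|\ge cT^{-1/2}$ has conditional mean at least $c$. With conditional probability bounded below, the block therefore adds at least $ch$ to $u^\top Ju$. Azuma's inequality gives $u^\top Ju\ge ch\log m$ with probability tending to one, where $c$ does not depend on $u$.

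Also $\mathbb E\operatorname{tr}J\le Ch\log m$. Markov's inequality and a finite net of directions now give $\|\hat J^{-1}\|=O_P(1/(h\log m))$.

**The error.** On the calibration event,
$$X_e-\frac{\hat a(x_e,\ell)+\hat U_e\cdot b_f(x,\ell)}j=X_e-p_e+\frac1j\,O\Big(\frac1j+h|U_e|+|U_e|^2\Big).$$
Multiply by $\hat U_e$ and sum. The martingale $\sum'U_e(X_e-p_e)$ is $O_P(\sqrt{h\log m})$. Replacing $U_e$ by $\hat U_e$ in it costs at most $m^{-1}\sum'(X_e+p_e)=O_P(1)$. Since $\|U_e\|_4\le Cj^{-1/2}$, the remaining terms sum to $O_P(1+h^2\log m)$. Thus
$$\hat b-b_f=O_P\big(h+(h\log m)^{-1/2}\big)=O_P\big((\log n)^{-1/3}\big),$$
uniformly over $\mathcal M_\Lambda$.

**Lower bounds.** Let the target point be $(x_0,\ell_0)$. Take $f\equiv1$ and $\psi(x)=\varepsilon(h-|x-x_0|)_+$, with $\varepsilon$ small.

- For values, take $g=1+\psi(x)\mathbf 1\{\ell=\ell_0\}$ and $h=n^{-1/3}$. By (7), $\mathrm{KL}\le C\varepsilon^2h^3n$.
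- For slopes of type $\alpha$, take $g=1+\psi(x)(y^\alpha-\zeta_f^\alpha(x))$ and $h=(\log n)^{-1/3}$. Then $\mathrm{KL}\le C\varepsilon^2h^3\log n$.

For large $n$, both alternatives lie in $\mathcal M_\Lambda$ and change the target by $\varepsilon h$. By Pinsker's inequality, their total variation distance from $\mathbb P_f^n$ is $O(\varepsilon)$. The two-point testing bound completes Theorem 4. ∎

### D.3 Telling Old from New

Let $\lambda(f)<1$. A *box* is a rational interval compactly contained in $(0,1)$, together with one value of $S$. Take boxes $B_1<\dots<B_k$ with disjoint, increasing intervals. Let $Q(B_1,\dots,B_k)$ be the limiting frequency of rows having exactly $k$ edges, one marked in each box. Formally, $f$ is *reversible* if $Q=c_k\prod_r\Phi(B_r)$ for some constants $c_k$ and a single measure $\Phi$.

Suppose $f$ is ascending, and put $\bar a(x,r)=\int a_f(x,S,r)\,\mu_x(dS)$. We claim that the frequencies exist almost surely and equal
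$$Q(B_1,\dots,B_k)=e^{-\int_0^1\bar a(v,k)dv}\prod_{r=1}^k\Phi_{r-1}(B_r),\tag{11}$$
where
$$d\Phi_r=a_f(x,S,r)\exp\Big(\int_0^x[\bar a(v,r+1)-\bar a(v,r)]\,dv\Big)d\mu.$$

Indeed, given $\mathcal F_{j-1}$, row $j$ has edges exactly at $i_1<\dots<i_k$ with probability
$$\prod_r\big(e^{f(Z_{i_rj})/j}-1\big)\,\exp\Big(-\frac1j\sum_if(Z_{ij})\Big).\tag{12}$$
Fix an accuracy and a fine partition of $[0,1]$. By Lemma 2 and Appendix B, the following hold for large $j$, outside an event of probability $O(j^{2\kappa-2})$:

- The ratio $N_{j-1}/j$ is bounded, and $j^{-1}\sum_i|U_{ij}|$ is below the chosen accuracy.
- On each interval of the partition, the normalized sums of $a_f(i/j,S_{ij},r)$ for $r\le k$, and of the box indicators, are within that accuracy of their $\mu$-integrals.

On this event, summing (12) over the boxes approximates (11) as closely as desired. The exceptional rows have density zero almost surely, by Kronecker's lemma. The martingale strong law proves the claim.

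Formula (11) implies all the identities
$$Q(B,B_2,\dots,B_k)\,Q(B')=Q(B',B_2,\dots,B_k)\,Q(B),$$
which exchange the *first* box. The analogous identities for the *last* box all hold exactly when every $\Phi_r$ is proportional to $\Phi_0$. This is equivalent to reversibility. For descending mechanisms, first and last trade places.

Enumerate each family of identities, and sum its absolute empirical violations with weights $2^{-1},2^{-2},\dots$. Choose the ascending direction if the first sum is smaller, and the descending direction otherwise. If $f$ is not reversible, this choice is eventually correct. If $f$ has neither Old nor New, either choice is valid.

### D.4 Proof of Theorem 5

Enumerate the points $(x,\ell)$ with rational $x\in(0,1)$. Estimate values with bandwidth $1/\log n$, and slopes as in D.2. The uniform bounds above provide deterministic $n_2<n_3<\cdots$ such that, at time $n_k$ and in a valid direction, each of the following has probability at least $1-2^{-k}$:

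- If $f$ has regularity constant $k$ and $\rho_{1-1/k}\le1-1/k$, its first $k$ values are estimated within $1/k$.
- If $f\in\mathcal M_k$, its first $k$ slopes are estimated within $1/k$.

Update the rule only at these times, using the direction from D.3 or the supplied direction. Include a local arrow if two of these points differ only in its count and their estimated values differ by more than $2/k$. Include a non-local arrow if one of its estimated slopes exceeds $1/k$ in absolute value.

A mechanism with $\lambda<1$ eventually belongs to the first class, and one with $\lambda<1/2$ eventually belongs to both. By Borel–Cantelli, the relevant error bounds eventually hold. Absent arrows are then never included. By faithfulness and continuity in $x$, present arrows are eventually included. ∎

**All 96 structures occur.** Let $f$ be $1+x$ plus small positive multiples of the desired coordinates of $(\ell,y)$. It is faithful and has $\lambda<1/2$. If it has Old or New, (11) shows that reversibility would make $a_f(x,S,0)$ constant $\mu$-almost everywhere. This fails when Hub or Path is present, since $\mu_x$ charges every $S$. Otherwise it fails because the term $x$ varies more than the small non-local terms.

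**An ambiguous pair.** For $0<\theta<1$, compare the ascending mechanism $(1+\theta R)/(1+\theta x)$ with the descending mechanism $(1+\theta R)/(1+\theta(1-x))$. Both have independent rows. By (12), both give any particular set of $k$ edges in row $j$ the probability
$$j^{-k}(1+\theta)^{-k-1/\theta}\prod_{r=0}^{k-1}(1+\theta r)\cdot\exp\big(O((1+k)^2/j)\big).$$
Row sizes are dominated by a linear birth process run for unit time, so their fourth moments are bounded. Using $(p-p')\log(p/p')\le(p+p')\log^2(p/p')$, the symmetrized divergence of row $j$ is $O(j^{-2})$. This is summable, so the laws are equivalent.

## Appendix E: Proof of Theorem 6

**Part 1.** Consider rows $(n,4n]$. By Lemma 1, the intervention changes $\mathbb E_fY_e$ by at most $CB/n$, and leaves $\mathbb E_fN_{4n}\le Cn$. Applying (2) to the intervened network gives variance $O(1/n)$ for each coordinate of $Y_e$. Hence, with or without the intervention,
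$$\mathbb E_f|\Delta(Z_e)|\le C\,\mathbb E_f|U_e|^2\le C(B^2/n^2+1/n).$$
Couple the continuations under $f$ and $g$ from their common history $\mathcal F_n$. Their disagreement probabilities satisfy $\pi\le\sigma G$, where $G$ belongs to $g$ and $\sigma(e)=\mathbb E_f|\Delta(Z_e)|/j$. By Lemma 1, the expected number of disagreements is at most $C(B^2/n+1)$. Apply this to both terms of the effect.

For the remaining parts take $f\equiv1$. Then $\mathbb E_fN_i=i+O(\log i)$, so $\zeta_f^{\rm far}(x)=x$. Also $\mathcal E_f\le B$.

**Part 2.** Put $\chi(v)=\sqrt{1+v^2}-1$ and $g=1+\chi(y^{\rm far}-x)/2$. Then $\lambda(g)<1/2$, so the laws are equivalent by Theorem 2. Without the intervention, the expected outcomes differ by $O(1)$, as in part 1.

With the intervention, the coupled $g$-network contains the $f$-network. Its dyads with $2n<i<j\le4n$ therefore satisfy $\mathbb E(Y_e^{\rm far}-x_e)\ge(B-C\log n)/j$. By (1) and Jensen's inequality, they contribute at least $c(B-C\log n)_+^2/n\ge c'B^2/n-C'$ additional expected edges.

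**Part 3.** Put $g=1+\theta(y^{\rm far}-x)$, with $\theta=\varepsilon/\sqrt{\log n}$. For small $\varepsilon$ we have $g\in\mathcal M_2$. By (7) and Pinsker's inequality, $\mathbb P_f^n$ and $\mathbb P_g^n$ are within $1/4$ in total variation.

Condition on a history with $N_n\le2n$, an event of $\mathbb P_f$-probability tending to one. Since $g$ is increasing in $y^{\rm far}$, its intervened network contains its unintervened one. In expectation, at least $B-C$ of the inserted edges would otherwise have been absent. Each raises the edge probability of every dyad with $2n<i<j\le4n$ by at least $c\theta/n^2$. Hence
$$\mathcal E_g-\mathcal E_f\ge c\theta B-C\ge c'B/\sqrt{\log n}.$$
No estimate can be within less than half this gap of both effects. The two error probabilities therefore sum to at least $3/4-o(1)$, and one of them is at least $1/3$. ∎
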